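# BETA PROCESSES FOR LIFE HISTORIES WITH A CONTINUOUS STATE, AND A BERNSTEIN–VON MISES THEOREM FOR FULLY OBSERVED DIFFUSIONS ON THE LINE

Claude

*Autonomous unpublished manuscript*

Beta processes are conjugate priors for time-inhomogeneous Markov chains with finitely many states. We construct a counterpart for Markov processes with continuous real-valued paths. Its parameter is a finite weighted family of paths, and sampling adds the observed paths to the family. Whatever the $n$ observed paths are, the posterior variances of the transition probabilities from their starting points into a given half-line add up to at most $1/2$.

The main result is a Bernstein–von Mises theorem, at the rate $\sqrt n$, for the expectation of $f(X(1))$ given the initial state of a sampled individual, when the paths are observed throughout $[0,1]$. For the vague prior it holds for every strong Markov process with continuous paths on the line and every $f$ of bounded variation. For proper priors of total weight $o(\sqrt n)$, built from simulated nondegenerate Itô paths, it holds for smooth $f$ and smooth nondegenerate diffusions with bounded initial states. Credible intervals have the correct limiting coverage wherever the limit variance is positive.

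*Key words and phrases.* Aalen–Johansen estimator, Bayesian bootstrap, Bernstein–von Mises theorem, beta process, coalescence, conjugate prior, product integral.

## 1. Introduction and summary

Let $X_1,\dots,X_n$ be independent copies of a time-inhomogeneous Markov process $X$, observed throughout $[0,1]$, and consider inference about

$$\theta(x)=E\{f(X(1))\mid X(0)=x\}.$$

For a finite state space, Hjort (1990) gave a complete nonparametric Bayesian analysis. He placed Dirichlet priors on the rows of time-discrete transition matrices, passed to beta processes in the limit, and showed that these are conjugate. A vague prior leads to the estimator of Aalen and Johansen (1978).

In many life histories the state is a real number, such as a marker value or a level of damage, and failure is the crossing of a barrier [Aalen and Gjessing (2001)]. The finite-state analysis then appears to break down. No two individuals need start in the same state, and at a given time each occupied state typically has one individual at risk.

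Continuous paths on the line do meet, however, and by the Markov property two individuals who meet have interchangeable futures. This suggests a rule. Put a unit mass on individual $a$ at time 0. Whenever two paths meet, divide their combined mass between them uniformly at random. At time 1, integrate $f$ against the mass, and call the result $\theta_a$. We show that the rule is well defined, although there may be uncountably many meetings, and that it gives the vague-prior limit of the posterior in a conjugate class.

Our main result, Theorem 6.1, is that this posterior is calibrated. Let $\hat\theta_a$ be the posterior mean and $\theta_0$ the true function. Then the posterior law of $\sqrt n(\theta_1-\hat\theta_1)$ and the sampling law of $\sqrt n\{\hat\theta_1-\theta_0(X_1(0))\}$, given the initial states, approach the same centred normal law. We assume only that $X$ is strong Markov with continuous paths and that $f$ has bounded variation. The process need not have a drift, a volatility or transition densities, and nothing is smoothed or tuned. For smooth nondegenerate diffusions with bounded initial states and smooth $f$, the conclusion extends to a class of proper priors, which may misjudge both drift and volatility. For those diffusions the limit variance is the information bound.

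Bernstein–von Mises theorems are known for the Bayesian bootstrap of Rubin (1981) [Lo (1987)], for right-censored lifetimes [Kim and Lee (2004); Castillo and van der Pas (2021)], for the Cox model [Kim (2006)] and for competing risks [De Blasi and Hjort (2009)]. None of these concerns a transition kernel on a continuous state space. Nickl and Ray (2020) treat the smooth periodic drift of a time-homogeneous diffusion observed for a long time. With independent paths, conditioning on a continuous variable is usually handled by smoothing, at nonparametric rates [Bladt and Furrer (2023); Comte and Marie (2024)]. Bagkavos et al. (2025) obtain superefficient kernel estimators of future hazards from a time-homogeneous marker.

Several ingredients have earlier sources. The time-discrete prior is a hyper Dirichlet law [Dawid and Lauritzen (1993)]. Uniform division of mass is the exchange rule of Kipnis, Marchioro and Presutti (1982). The closest probabilistic relatives of our priors are the sticky flows of Le Jan and Raimond (2004), which Le Jan and Lemaire (2004) obtained from products of beta matrices. We use coalescing particles in the manner of Arratia (1979), with the familiar device of quadratic functions of their spacings. Cheikhi and Russo (2023) quantify the gain from pooling trajectories when the state space is finite.

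Section 2 treats discrete time, and Section 3 constructs the prior. Section 4 proves conjugacy and the bound on posterior variances. Section 5 prepares the sampling theory, and Section 6 proves the main theorem. Section 7 discusses limitations and open problems. Two technical lemmas are placed in the Appendix.

## 2. The time-discrete model

**2.1. *Dirichlet rows.*** Let $x_b$, $b\in I$, be finitely many continuous real functions on $[0,1]$, with weights $w_b>0$. Put

$$\beta=\sum_b w_b\delta_{x_b},\qquad w(B)=\sum_{b\in B}w_b,\qquad N=w(I),\qquad \operatorname{av}\{g\}=N^{-1}\sum_b w_bg_b .$$

Products and powers of vectors are taken coordinatewise.

Fix a grid $\mathcal U=\{u_0<\dots<u_r\}$. Consider a random Markov chain along $\mathcal U$ whose initial distribution and transition rows are independent Dirichlet vectors. The parameters are $\beta\{x(u_0)=i\}$ for the initial distribution, and $\beta\{x(u_k)=i,\ x(u_{k+1})=j\}$ for row $i$ at step $k$. Call its law $\mathrm{Dir}_{\mathcal U}(\beta)$. The rows are those of Hjort [(1990), Proposition 2.2], with $\beta$ in the role of his imagined prior sample. If a path $y$ is sampled along the grid, the usual updating is

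$$\mathrm{Dir}_{\mathcal U}(\beta)\longrightarrow \mathrm{Dir}_{\mathcal U}(\beta+\delta_y).\tag{2.1}$$

**2.2. *Pooling.*** It is convenient to index by individuals instead of states. Let $\Pi(u)$ be the partition of $I$ by position at time $u$. To any partition $\Pi$ we attach three matrices.

- The random matrix $D_\Pi$ is formed by drawing independent Dirichlet$(w_b:b\in B)$ vectors, one for each block $B$. Every row $a\in B$ equals that vector, with zeros outside $B$.
- The mean $\bar D_\Pi$ takes weighted averages over blocks.
- The matrix $T_\Pi$ is the transition matrix of $S\mapsto\phi_\Pi(S)$ on subsets of $I$. Here the random map $\phi_\Pi$ sends all of a block $B$ to one member $b$, chosen with probability $w_b/w(B)$, independently between blocks.

Write $D_k$ for independent matrices $D_{\Pi(u_k)}$. By aggregation of Dirichlet vectors, step $k$ of the chain amounts to applying $D_k$ and reading off the position at time $u_{k+1}$.

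If $\Pi'$ is finer than or equal to $\Pi$, then

$$\bar D_\Pi\bar D_{\Pi'}=\bar D_{\Pi'}\bar D_\Pi=\bar D_\Pi,\qquad T_\Pi T_{\Pi'}=T_{\Pi'}T_\Pi=T_\Pi,\qquad D_\Pi D_{\Pi'}=_d D_\Pi .\tag{2.2}$$

The first two relations hold because a weighted choice in a block is unaffected in law by a weighted choice in a sub-block, before or after. The third, with independent factors, is the decomposition of a Dirichlet vector into group totals and proportions within groups.

## 3. The time-continuous construction

**3.1. *A product integral over meetings.*** Call a grid $s=u_0<\dots<u_r=t$ *adequate* if each interval $[u_k,u_{k+1}]$ has an endpoint $u$ such that $\Pi(v)$ is finer than or equal to $\Pi(u)$ for every $v$ in the interval.

**LEMMA 3.1.** *Every finite subset of $[s,t]$ lies in an adequate grid. On such a grid, $x_a(u_k)<x_b(u_k)$ implies $x_a(u_{k+1})\le x_b(u_{k+1})$.*

PROOF. By continuity, each $u$ has a neighbourhood in which all partitions refine $\Pi(u)$. By compactness (Cousin's lemma), each interval between prescribed points splits into finitely many closed intervals, each containing a point $u$ and lying in its neighbourhood. Split these at their points $u$. For the second statement, paths that reverse their order meet in between, and must then agree at an endpoint. □

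For an adequate grid define

$$W[s,t]=\bar D_0\bar D_1\cdots\bar D_r,\qquad T[s,t]=T_{\Pi(u_0)}\cdots T_{\Pi(u_r)} .$$

By (2.2), inserting further points changes neither product, so the choice of grid is immaterial. We have $W[s,t]=W[s,u]W[u,t]$ and

$$\sum_a w_aW_{ab}[s,t]=w_b.\tag{3.1}$$

For $v$ sufficiently close to $u$,

$$W[s,v]=W[s,u]\quad(v>u),\qquad W[s,v]\bar D_{\Pi(u)}=W[s,u]\quad(v<u),\tag{3.2}$$

and likewise for $T$. In particular $W[s,\cdot]$ is locally constant outside a countable set. By symmetry, so is $W[\cdot,t]$.

For $S\subset I$, let $S_u$ be a random set with law $T[0,u](S,\cdot)$. On an adequate grid it is the image of $S$ under a composition of independent maps $\phi$, so it consists of coalescing particles that preserve their order. Put $\nu^S_b(u)=\Pr\{b\in S_u\}$ and $\nu=\nu^I$. Using the same maps for all $S$ shows that

$$W_{ab}[0,u]=\nu_b^{\{a\}}(u)\le\nu^S_b(u)\qquad(a\in S).\tag{3.3}$$

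**3.2. *The Markov beta process.*** Let $\Gamma$ be the set of continuous paths whose graphs lie in the union of the graphs of the $x_b$. On any interval, the oscillation of such a path is at most the sum of the oscillations of the $x_b$. Hence $\Gamma$ is compact.

We shall use a confinement property. If all partitions on a closed interval refine $\Pi$, then on that interval a path in $\Gamma$ stays on the graphs of a single block of $\Pi$. Indeed, the graphs belonging to different blocks form disjoint closed sets.

**THEOREM 3.1.** *There is a random probability measure $Q$ on $\Gamma$, unique in law, whose restriction to every adequate grid $\mathcal U$ of $[0,1]$ has law $\mathrm{Dir}_{\mathcal U}(\beta)$. Almost surely, $Q$ is the law of a Markov process.*

PROOF AND CONSTRUCTION. Let $\mathcal U\subset\mathcal U'$ be adequate. On $\mathcal U'$, the step between consecutive points $u_k,u_{k+1}$ of $\mathcal U$ is made by a product $D_{\Pi(u_k)}D_{\Pi(v_1)}\cdots D_{\Pi(v_l)}$. If the $\Pi(v_i)$ refine $\Pi(u_k)$, this has the law of its first factor, by (2.2). If they refine $\Pi(u_{k+1})$, the later factors do not alter the position at $u_{k+1}$. Different steps are independent, so the two laws are consistent.

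Take an increasing sequence of adequate grids with dense union. Kolmogorov's theorem gives a random measure on the projective limit of the restrictions of $\Gamma$, which is $\Gamma$ by compactness. Its law is determined by these restrictions. A finer sequence therefore gives the same law, and it may be chosen to contain any prescribed adequate grid.

The Markov property holds at all points of the sequence. If $u$ is another point, the short grid intervals containing $u$ have an endpoint $v$ with $\Pi(v)=\Pi(u)$. By confinement, the positions at $u$ and $v$ determine each other. Events before $u-\varepsilon$ and after $u+\varepsilon$ are thus conditionally independent given the position at $u$. Let $\varepsilon\downarrow0$. □

We call $Q$ a *Markov beta process* and write $Q\sim\mathrm{MB}(\beta)$.

## 4. The posterior distribution and its spread

**4.1. *Conjugacy.*** The updating rule has the form found by Ferguson (1973) for the Dirichlet process.

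**THEOREM 4.1.** *Let $Q\sim\mathrm{MB}(\alpha)$, and let $X_1,\dots,X_n$ be iid from $Q$. Given these paths, $Q\sim\mathrm{MB}(\alpha+\sum_a\delta_{X_a})$.*

PROOF. It suffices to take $n=1$. By confinement, a grid that is adequate for $\alpha$ is adequate for $\alpha+\delta_y$ for every $y\in\Gamma$. Let $\mathcal U\subset\mathcal U'$ be two such grids. Given $X_1$ on $\mathcal U'$, the restriction of $Q$ to $\mathcal U'$ is $\mathrm{Dir}_{\mathcal U'}(\alpha+\delta_{X_1})$, by (2.1). By consistency, its restriction to $\mathcal U$ is $\mathrm{Dir}_{\mathcal U}(\alpha+\delta_{X_1})$. Let first $\mathcal U'$ and then $\mathcal U$ increase to a dense set. □

REMARK 4A. Data generated by a diffusion will usually fall outside the prior's set $\Gamma$. As is customary for Dirichlet processes, we use the conjugate formula for all data. It is the weak limit, as $\varepsilon\downarrow0$, of the posteriors under $\mathrm{MB}(\alpha+\varepsilon\gamma)$, for any finite family $\gamma$ whose graphs carry the data, since the Dirichlet parameters converge on every adequate grid. We also allow $\alpha=0$, the *vague prior*. This gives the rule described in Section 1.

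**4.2. *A variance inequality.*** From now on $Q\sim\mathrm{MB}(\beta)$, and $\mathscr E$ and $\operatorname{Var}$ refer to all randomness other than that of the paths $x_b$. Let $\theta_a$ be the $Q$-expectation of $f(X(1))$ given $X(0)=x_a(0)$. On an adequate grid of $[0,1]$, put

$$H^r_b=f(x_b(1)),\qquad H^k=D_kH^{k+1}\quad(k<r).$$

Then $\theta=H^0$, and the Bayes estimator under quadratic loss is $\hat\theta=W[0,1]H^r$.

If $b$ lies in the block $B$ of $\Pi(u_k)$, let $s_B^2$ be the weighted variance of $H^{k+1}$ over $B$, and define

$$q_{kb}=\frac{w(B)s_B^2}{w(B)+1},\qquad e^*_b=\sum_{k<r}(\mathscr Eq_{kb})\,\delta_{u_k}.$$

Given $H^{k+1}$, the common value of $H^k$ on $B$ has variance $s_B^2/(w(B)+1)$. Consequently

$$\bar D_k(H^{k+1})^2-\mathscr E\{(H^k)^2\mid H^{k+1}\}=q_k.\tag{4.1}$$

Since $\bar D_kH^k=H^k$, we also have the telescoping sum

$$\theta-\hat\theta=\sum_{k<r}W[0,u_k](H^k-H^{k+1}).\tag{4.2}$$

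Taken in order of decreasing $k$, its terms are martingale differences. Coordinate $a$ of term $k$ has conditional variance $\sum_bW_{ab}[0,u_k]^2q_{kb}/w_b$.

For a finite family of numbers in $[0,1]$, let $\Phi$ be the sum of the squared lengths of the intervals into which they divide $[0,1]$. Then $0\le\Phi\le1$, and adding points cannot increase $\Phi$.

**THEOREM 4.2.** *Let $f$ be nondecreasing with values in $[0,1]$. For every $\beta$ and every $S\subset I$,*

$$2\sum_b\int\nu_b^S\,de_b^*=\mathscr E\Phi(f(x_b(1)):b\in S_1)-\mathscr E\Phi(\theta_a:a\in S).\tag{4.3}$$

*Moreover,*

$$\sum_aw_a\operatorname{Var}\theta_a\le\tfrac12.\tag{4.4}$$

PROOF. By Lemma 3.1 and induction, $H^k$ is a nondecreasing function of position at time $u_k$. Run the particles independently of the matrices $D_k$, and put $\Phi_k=\Phi(H^k_b:b\in S_{u_k})$. As $H^{k+1}$ is constant on the blocks of $\Pi(u_{k+1})$, we also have $\Phi_{k+1}=\Phi(H_b^{k+1}:b\in S_{u_k})$.

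Condition on $H^{k+1}$ and on the occupied blocks $B_1,\dots,B_p$ of $\Pi(u_k)$, listed by position. Both $\Phi_k$ and $\Phi_{k+1}$ have the form $\sum_{i=0}^p(y_{i+1}-y_i)^2$, with $y_0=0$, $y_{p+1}=1$ and independent $y_1,\dots,y_p$. For $\Phi_{k+1}$, the number $y_i$ is a weighted random choice among the values of $H^{k+1}$ on $B_i$. For $\Phi_k$ it is their Dirichlet average.

The two versions of $y_i$ have the same mean, and their variances differ by the value of $q_k$ on $B_i$. Each $y_i$ occurs in two squares. Hence

$$\mathscr E(\Phi_{k+1}-\Phi_k)=2\sum_b\nu^S_b(u_k)\,\mathscr Eq_{kb},$$

and summation gives (4.3). By (3.1) and (3.3),

$$\sum_{a\in S}w_aW_{ab}[0,u]^2\le w_b\nu^S_b(u).\tag{4.5}$$

With $S=I$, this and (4.2) bound the left side of (4.4) by $\sum_b\int\nu_b\,de_b^*\le\frac12$. □

For $f$ of total variation $V(f)$, the Jordan decomposition gives the bound $V(f)^2/2$. The same bound holds on every subinterval of $[0,1]$.

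## 5. Sampling properties of the Bayes estimator

**5.1. *Two frameworks.*** By a *diffusion* we mean a real process with continuous paths that can be started from any time and state, has a Borel transition function $P_{s,t}$, and is strong Markov for its right-continuous filtration. Let $X_1,\dots,X_n$ be iid from a fixed diffusion with marginal laws $\pi_u$. Take $\beta=\alpha_n+\sum_{a\le n}\delta_{X_a}$, and write $X_b$ for all its paths, including those of $\alpha_n$. Let $f$ have bounded variation. We work in either of two frameworks.

**(V)** The prior is vague, $\alpha_n=0$. Nothing further is assumed.

**(P)** The prior $\alpha_n$ consists of any finite number of independent Itô processes, independent of the data. Their weights are at most 1 and have sum $c_n=o(\sqrt n)$. For a fixed $L\ge1$, all paths, observed or not, start in $[-L,L]$, have drift in $[-L,L]$ and have variance rate in $[1/L,L]$. The true drift, the true variance rate and $f$ are *smooth*, meaning bounded with bounded derivatives of all orders.

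Under (P), $P_{u,t}g(x)$ is a solution of the backward equation with bounded derivatives when $g$ is smooth, and there are positive transition densities [Friedman (1975), Chapters 5 and 6]. Expectation $E$ then includes the simulation of the prior paths. In both frameworks $N/n\to1$. We write $\mathscr F_u$ for the augmented filtration of all paths, and $C$ for constants depending only on $f$ and, under (P), on $L$ and the true coefficients.

Put $h(u,x)=P_{u,1}f(x)$, so that $\theta_0=h(0,\cdot)$, and put $M_b(u)=h(u,X_b(u))$. By Lemma A.1, $h(u,\cdot)$ has bounded variation, and for observed paths the $M_b$ are independent copies of a bounded continuous martingale $M$. Under (P), Itô's formula gives $d\langle M_b\rangle\le C\,du$ for all $b$, and along a prior path $M_b$ has drift bounded by $C$. Lemma A.2(i) gives

$$\hat\theta_a-\theta_0(X_a(0))=\sum_b\int_0^1W_{ab}[0,u]\,dM_b(u).\tag{5.1}$$

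**5.2. *Coalescence and consistency.***

**PROPOSITION 5.1.** *Let $S\subset I$ be $\mathscr F_0$-measurable.*

(i) *Under* (V), *if $f$ is nondecreasing with values in $[0,1]$, then*

$$2E\Big\{\sum_b\int\nu^S_b\,d\langle M_b\rangle\,\Big|\,\mathscr F_0\Big\}=E\{\mathscr E\Phi(f(X_b(1)):b\in S_1)\mid\mathscr F_0\}-\Phi(M_a(0):a\in S).$$

(ii) *Under* (P), *if the initial states in $S$ have diameter $\ell$, then*

$$E\Big\{\int_0^1\mathscr E(|S_u|-2)_+\,du\,\Big|\,\mathscr F_0\Big\}\le C\ell^2.$$

(iii) *In both frameworks, for $s\le t$ and $g$ of bounded variation,*

$$E\operatorname{av}\big\{\big|W[s,t]\,g(X_\cdot(t))-P_{s,t}g(X_\cdot(s))\big|\big\}\to0 .$$

PROOF. (i) Apply Lemma A.2(ii) to $\Phi$ and $h$. As a function of the ordered values, $\Phi$ has second derivative 4 in each variable, and the $M_b$ are orthogonal martingales.

(ii) Put $\lambda=4L^2$ and $\varphi(y)=y+1-e^{-\lambda y}$. For $p$ ordered positions with spacings $d_i$, let $\Psi=\sum_{i<j}\varphi(d_i)\varphi(d_j)$. The drift of $\varphi(d_i)$ is at most

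$$\varphi''(d_i)/L+2L\varphi'(d_i)=2L-8L^3e^{-\lambda d_i}\le2L\varphi(d_i).$$

Since $\varphi'\ge1$, adjacent factors have covariation rate at most $-1/L$. Other pairs have none. So $\Psi$ has drift at most $4L\Psi-(p-2)_+/L$. Initially $\Psi\le(1+\lambda)^2\ell^2$, and always $\Psi\ge0$. Apply Lemma A.2(ii), multiply by $e^{-4Lu}$, and take expectations.

(iii) Use (5.1) and the preceding parts on $[s,t]$, with $g$ in place of $f$. Under (V), (4.5) and (i) bound the expected sum of squared errors by $V(g)^2/2$.

Under (P), first let $g$ be smooth, and take $S=\{a:|X_a(s)|\le\ell\}$. By (4.5) and (ii), the martingale parts of the errors on $S$ have a weighted sum of squares with bounded expectation. By (3.1), the drift parts have average absolute value $O(c_n/N)$. The relative weight outside $S$ is small for large $\ell$. This proves the claim for smooth $g$. If $s<t$, then $\pi_t$ has no atoms, so a monotone $g$ can be enclosed between smooth functions that are close in $L^1(\pi_t)$. The case $s=t$ is trivial. □

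## 6. The Bernstein–von Mises theorem

**6.1. *The result.*** Let $\rho_u(x,z)$ be the density of the absolutely continuous part of the law of $(X(0),X(u))$ with respect to $\pi_0\otimes\pi_u$. For a deterministic partition $\mathbf t=\{0=t_0<t_1<\cdots\}$ of $[0,1]$, write $\Delta_j$ for increments over $[t_j,t_{j+1}]$. Define

$$s_K(\mathbf t,x)=\sum_jE\big[\{\rho_{t_j}(x,X(t_j))\wedge K\}^2(\Delta_jM)^2\big],$$

$$\sigma_K^2(x)=\lim_{\operatorname{mesh}\mathbf t\to0}s_K(\mathbf t,x),\qquad\sigma^2(x)=\lim_{K\to\infty}\sigma_K^2(x).\tag{6.1}$$

Let $d$ be the bounded Lipschitz distance between laws.

**THEOREM 6.1.** *Assume* (V) *or* (P). *The limits* (6.1) *exist in $\pi_0$-measure, and $\int\sigma^2d\pi_0\le V(f)^2/2$. With $\mathcal N_1$ the centred normal law of variance $\sigma^2(X_1(0))$,*

$$d\big(\mathcal L\{\sqrt n(\theta_1-\hat\theta_1)\mid\text{all paths}\},\ \mathcal N_1\big)\to0,\tag{6.2}$$

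$$d\big(\mathcal L\{\sqrt n(\hat\theta_1-\theta_0(X_1(0)))\mid\mathscr F_0\},\ \mathcal N_1\big)\to0,\tag{6.3}$$

*both in probability.*

Where the variance is positive, (6.2) implies convergence of the posterior quantiles. This gives the following consequence.

**COROLLARY 6.1.** *Assume* (V) *or* (P), *and $\pi_0\{\sigma>0\}>0$. Conditionally on $\sigma(X_1(0))>0$, the equal-tailed interval of posterior probability $1-\varepsilon$ for $\theta_1$ covers $\theta_0(X_1(0))$ with probability tending to $1-\varepsilon$.*

The posterior error (4.2) is a martingale running backward in time, and the sampling error (5.1) is essentially one running forward. We show that their variance processes have the same limit. The argument needs no information about the frequency of meetings. After truncation, both variances are reduced to telescoping sums, which can be evaluated from consistency alone.

Draw the index $a$ at random, with probabilities $w_a/N$ and independently of the paths, and include it in $\mathscr F_0$. It belongs to an observed path with probability tending to 1, so by exchangeability it suffices to prove the theorem for this index. Put

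$$R_b(u)=\frac{N\,W_{ab}[0,u]}{w_b},\qquad J(\psi)=\frac1N\sum_bw_b\int\psi_b\,de_b .$$

In the *posterior case* $e_b=e_b^*$, on any measurably chosen adequate grid. In the *sampling case* $de_b=w_b\,d\langle M_b\rangle$. Thus $J(R^2)$ is $N\operatorname{Var}\theta_a$ in the first case, and $N$ times the quadratic variation of (5.1) in the second. On an adequate grid,

$$R(u_k)=\bar D_kR(u_{k-1}).\tag{6.4}$$

**6.2. *The weights.***

**LEMMA 6.1.** *In both cases, for every $\eta>0$,*

$$\lim_{K\to\infty}\limsup_{n\to\infty}\Pr\{J(R^2\,1\{R>K\})>\eta\}=0.$$

PROOF. In the sampling case under (P), we may replace $de_b$ by $du$. Otherwise $e$ is a nonnegative quadratic form in $f$, so we may take $f$ nondecreasing with values in $[0,1]$. In all cases $E\sum_b\int\nu_b\,de_b\le C$, by Theorem 4.2 and Proposition 5.1.

Order $I$ by initial position, breaking ties by index. Let $A$ consist of $m$ further independent indices, drawn like $a$. The remaining indices form two outer runs and a number of inner runs between consecutive members of $A$. The largest relative weight of a run is stochastically at most the largest of $m+1$ uniform spacings, whose mean $\varepsilon_m$ tends to zero.

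For an inner run $\Lambda$ with ends $a^-,a^+\in A$, put

$$\chi^\Lambda=\nu^{\Lambda\cup\{a^-,a^+\}}-\nu^{\{a^-,a^+\}},\qquad Z_\Lambda=\sum_b\int\chi_b^\Lambda\,de_b.$$

Inserting points in an interval of length $\delta$ lowers $\Phi$ by at most $\delta^2$. Subtracting two instances of (4.3) therefore gives, in the posterior case,

$$Z_\Lambda\le\tfrac12\mathscr E(\theta_{a^+}-\theta_{a^-})^2\le\tfrac12\delta_\Lambda^2+\operatorname{Var}\theta_{a^+}+\operatorname{Var}\theta_{a^-},\qquad\delta_\Lambda=\hat\theta_{a^+}-\hat\theta_{a^-}.$$

By (4.4), the variance terms summed over all runs have expectation at most $m/N$.

In the sampling case, $E(Z_\Lambda\mid\mathscr F_0,A)\le C\delta_\Lambda^2$. Under (V) this follows in the same way from Proposition 5.1(i), with $\delta_\Lambda=M_{a^+}(0)-M_{a^-}(0)$. Under (P) it follows from Proposition 5.1(ii), with $\delta_\Lambda=X_{a^+}(0)-X_{a^-}(0)$, because all particles of a run have merged once its ends have merged. In every case $\delta_\Lambda\ge0$ and $\sum_\Lambda\delta_\Lambda\le C$.

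Let $S$ be the union of the inner runs with $\delta_\Lambda\le\varepsilon$. Then

$$\Pr\{a\notin S\}\le(2+C/\varepsilon)\varepsilon_m+m/N,\qquad \nu_b^S\le\sum_{\Lambda\subset S}\chi_b^\Lambda+\sum_{a'\in A}W_{a'b}[0,\cdot].$$

By (3.3), $R_b>K$ implies $w_b/N<\nu_b/K$, a condition that involves neither $a$ nor $A$. Average over $a$ by means of (4.5), and then over $A$, noting that $\sum_{a'\in A}W_{a'b}$ has mean at most $mw_b/N$. This gives

$$E\big[1\{a\in S\}J(R^2\,1\{R>K\})\big]\le E\sum_b\int\nu_b^S\,1\Big\{\frac{w_b}N<\frac{\nu_b}K\Big\}de_b\le C\varepsilon+\frac mN+\frac{Cm}K.$$

Apply Markov's inequality, and let $n\to\infty$, $K\to\infty$, $m\to\infty$ and $\varepsilon\to0$, in that order. □

From now on fix $K$ and write $g=R\wedge K$.

**LEMMA 6.2.** *For each fixed $u$, $\operatorname{av}\{|g(u)-\rho_u(X_a(0),X_\cdot(u))\wedge K|\}\to0$ in probability.*

PROOF. We first show that $R(u)$ is a unimodal function of position at time $u$. This is true at time 0. By Lemma 3.1, some listing of $I$ is weakly increasing in position at both $u_{k-1}$ and $u_k$. In that listing, (6.4) averages over consecutive groups. The averages increase before the group containing the mode and decrease after it, and that group's average is at least the smaller of its neighbours' averages. So unimodality is preserved.

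Choose nested finite partitions of the line into intervals, generating the Borel sets, such that each cell of the $l$th partition is a single point or has $\pi_u$-mass at most $1/l$. The weighted average of $R(u)$ over a cell $F$ is

$$R_F=\frac{(W[0,u]1_F(X_\cdot(u)))_a}{\operatorname{av}\{1_F(X_\cdot(u))\}}.$$

By unimodality, the oscillations of $g(u)$ over the cells add up to at most $2K$. Replacing $g(u)$ by $R_F\wedge K$ on each cell thus causes an average error of at most $2K/l+o_P(1)$.

Cells with $\pi_u(F)=0$ have vanishing relative weight. For the others, Proposition 5.1(iii) gives $R_F-P_{0,u}(X_a(0),F)/\pi_u(F)\to0$ in probability. As $l\to\infty$, these ratios converge to $\rho_u$ almost everywhere for $\pi_0\otimes\pi_u$, by martingale convergence. The law of large numbers, conditionally on $a$ and $X_a$, completes the proof. □

**6.3. *The variance processes.*** Convergence at fixed times does not suffice, since $e^*$ is concentrated on meeting times. We therefore carry the squared weights forward from fixed times. Fix $\mathbf t$, include it in all grids, and put

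$$G_b(u)=\frac1{w_b}\sum_cw_c\,g_c(t_j)^2\,W_{cb}[t_j,u],\qquad t_j\le u<t_{j+1}.$$

Then $0\le G\le K^2$. Let

$$\kappa(\mathbf t)=\operatorname{mesh}\mathbf t+\sum_jE(\Delta_jM)^4+\sum_jE(\Delta_j\langle M\rangle)^2.$$

The last sum tends to zero with the mesh, because $\langle M\rangle$ is continuous and square integrable. By the Burkholder–Davis–Gundy inequality, so does $\kappa(\mathbf t)$.

**LEMMA 6.3.** *In both cases, $\limsup_nEJ(|g^2-G|)\le CK^2\kappa(\mathbf t)^{1/2}$.*

PROOF. Fix the paths, the index $a$ and an adequate grid, and write $e_{kb}=e_b[u_k,u_{k+1})$. Let $\tau_{-1}$ have law $w/N$, and move from $\tau_{k-1}$ to $\tau_k$ according to $\bar D_k$. Each step is reversible with respect to $w/N$. Put $\gamma_k=g_{\tau_k}(u_k)$.

By (6.4) and concavity, $\gamma_k$ is a supermartingale when $k$ decreases, with values in $[0,K]$. Both parts of its Doob decomposition have second moments at most $CK^2$. If $O_j$ is the oscillation of $\gamma$ over $[t_j,t_{j+1}]$, Doob's inequality therefore gives $\sum_j\mathscr EO_j^2\le CK^2$.

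For $u_i=t_j\le u_k<t_{j+1}$, we have $G_{\tau_k}(u_k)=\mathscr E(\gamma_i^2\mid\tau_k)$. With $Y_j=\sum_{t_j\le u_k<t_{j+1}}e_{k\tau_k}$, it follows that

$$\sum_k\operatorname{av}\{|g^2-G|(u_k)\,e_k\}\le2K\sum_j\mathscr E\,O_jY_j\le CK^2\Big(\sum_j\mathscr EY_j^2\Big)^{1/2}.\tag{6.5}$$

*The posterior case.* The left side of (6.5) is $J(|g^2-G|)$. Let $y_k$ and $\omega_k$ be the posterior mean and variance of $H^k_b$, evaluated at $b=\tau_{k-1}$, and let $\mathscr G_k=\sigma(\tau_l:l<k)$. Since $e_k$ is constant on blocks, $e_{k\tau_k}$ is $\mathscr G_k$-measurable. The sequence $y_k$ is a martingale, and by (4.1) so is $y_k^2+\omega_k-\sum_{l<k}e_{l\tau_l}$.

Let $u_i=t_j$, $u_{i'}=t_{j+1}$ and $Z=(y_{i'}-y_i)^2+\omega_{i'}$. For $i\le k<i'$,

$$\mathscr E\Big\{\sum_{k\le l<i'}e_{l\tau_l}\,\Big|\,\mathscr G_k\Big\}\le\mathscr E(Z\mid\mathscr G_k).$$

Multiply by $2e_{k\tau_k}$ and sum over $k$. This gives $\mathscr EY_j^2\le2\mathscr EY_jZ$, and hence $\mathscr EY_j^2\le4\mathscr EZ^2$, which is the usual energy inequality.

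By (4.4), $\mathscr E\omega_{i'}\le C/N$. By Proposition 5.1(iii), $y_i$ and $y_{i'}$ may be replaced by the corresponding values of $M_b(t_j)$ and $M_b(t_{j+1})$. Expand the fourth power of their difference, and apply the same proposition to the powers of $h(t_{j+1},\cdot)$. We obtain $E\mathscr EZ^2\to E(\Delta_jM)^4$, as required.

*The sampling case.* Now $e$ has no atoms and the integrands have countably many discontinuities. As the grid is refined, the left side of (6.5) therefore tends to $J(|g^2-G|)$. Under (P) we have $Y_j\le C(t_{j+1}-t_j)$, which finishes the proof.

Under (V), $\mathscr EY_j^2$ tends to

$$\frac2n\sum_b\int_{t_j}^{t_{j+1}}U_b\,d\langle M_b\rangle,\qquad U_b(u)=\sum_c\int_u^{t_{j+1}}W_{bc}[u,v]\,d\langle M_c\rangle(v).$$

Consider $\zeta_c(u)=E\{\langle M_c\rangle(t_{j+1})-\langle M_c\rangle(u)\mid\mathscr F_u\}$. It is the conditional variance of $M_c(t_{j+1})$, and so is a function of $(u,X_c(u))$. It vanishes at $t_{j+1}$, and $\zeta_c+\langle M_c\rangle$ is a continuous martingale by Lemma A.1. Lemma A.2(i) gives $E\{U_b(u)\mid\mathscr F_u\}=\zeta_b(u)$ for each fixed $u$.

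The process $U_b$ is continuous outside a countable set. Right-endpoint Riemann sums on deterministic grids, together with Fatou's lemma, now yield

$$E\int_{t_j}^{t_{j+1}}U_b\,d\langle M_b\rangle\le E(\Delta_j\langle M\rangle)^2.\qquad\square$$

In the posterior case, let $\tilde J(\psi)=\sum_k\operatorname{av}\{\psi(u_k)q_k\}$, so that $\mathscr E\tilde J=J$. In the sampling case, let $\tilde J=J$.

**LEMMA 6.4.** *In both cases, $\tilde J(G)-s_K(\mathbf t,X_a(0))\to0$ in probability.*

PROOF. We claim that the contribution of $[t_j,t_{j+1})$ to $\tilde J(G)$ is

$$\operatorname{av}\big\{g(t_j)^2\big(W[t_j,t_{j+1}]Z(t_{j+1})^2-Z(t_j)^2\big)\big\}+o_P(1),\tag{6.6}$$

where $Z=(M_b)$ in the sampling case and $Z(u_k)=H^k$ in the posterior case.

In the sampling case, Lemma A.2(i) shows that the main term of (6.6) equals $N^{-1}\sum_bw_b\int G_b\,d(M_b^2)$. Its martingale part has variance $O(1/N)$. The prior paths contribute $O(c_n/N)$ to its finite-variation part and to $\tilde J(G)$. What remains is the same in both.

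In the posterior case, put $\eta_k=\operatorname{av}\{G(u_k)((H^{k+1})^2-(H^k)^2)\}$. By (4.1), its conditional mean given $D_{k+1},D_{k+2},\dots$ is $\operatorname{av}\{G(u_k)q_k\}$. Its conditional variance is at most $CK^4\operatorname{av}\{q_k\}/N$. Also by (4.1), $\sum_k\mathscr E\operatorname{av}\{q_k\}\le C$. So the contribution is $\sum\eta_k+O_P(N^{-1/2})$. For $t_j<u_k<t_{j+1}$, the vector $H^k$ is constant on blocks and $G(u_k)=\bar D_kG(u_{k-1})$. Hence

$$\operatorname{av}\{G(u_k)(H^k)^2\}=\operatorname{av}\{G(u_{k-1})(H^k)^2\},$$

and $\sum\eta_k$ telescopes to the main term of (6.6).

By (3.1), (4.4) and Proposition 5.1(iii), we may replace $H$ by $(M_b)$ in (6.6). Apply Proposition 5.1(iii) to $h(t_{j+1},\cdot)^2$, then Lemma 6.2, and then the law of large numbers. The result is the $j$th term of $s_K(\mathbf t,X_a(0))$. □

The same proof, with $g$ replaced by 1, gives

$$\sum_{t_j\le u_k<t_{j+1}}\operatorname{av}\{q_k\}\to E(\Delta_jM)^2\quad\text{in probability}.\tag{6.7}$$

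**6.4. *Proof of Theorem 6.1.*** Lemmas 6.3 and 6.4 show that, in both cases,

$$\limsup_nE\big[1\wedge|\tilde J(g^2)-s_K(\mathbf t,X_a(0))|\big]\le CK^2\kappa(\mathbf t)^{1/2}.\tag{6.8}$$

In the sampling case, $J(g^2)$ does not depend on $\mathbf t$. The functions $s_K(\mathbf t,\cdot)$ are therefore Cauchy in $\pi_0$-measure as the mesh tends to zero. Their limit $\sigma_K^2$ increases with $K$, and $J(g^2)-\sigma_K^2(X_a(0))\to0$ in probability. Under (V), $EJ(R^2)\le V(f)^2/2$, so Fatou's lemma gives the bound on $\int\sigma^2d\pi_0$. Since $\sigma^2$ does not involve the prior, this covers (P) as well.

Multiply (5.1) by $\sqrt N$. By (3.1), the drift along the prior paths has mean absolute value at most $Cc_n/\sqrt N\to0$. Split the martingale part according to $R=g+(R-g)$. The first piece has quadratic variation $J(g^2)$. By the central limit theorem for continuous martingales, its law given $\mathscr F_0$ approaches the centred normal law of variance $\sigma_K^2(X_a(0))$. The second piece has quadratic variation at most $J(R^21\{R>K\})$. By Lemma 6.1 and Lenglart's inequality, it is negligible as $K\to\infty$. This proves (6.3).

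Split (4.2) in the same way. The truncated part of $\sqrt N(\theta_a-\hat\theta_a)$ is the sum of the backward martingale differences

$$\xi_k=\sqrt N\operatorname{av}\{g(u_k)(H^k-H^{k+1})\}.$$

Their conditional variances $v_k=\operatorname{av}\{g(u_k)^2q_k\}$ add up to $\tilde J(g^2)$. The remainder has posterior second moment at most $J(R^21\{R>K\})$.

We next check Lyapunov's condition. Consider a block of weight $w$, and let $z_b$ be the centred values of $H^{k+1}$ on it, with weighted variance $s^2$. Write its Dirichlet vector $(D_b)$ as independent gamma variables divided by their sum, which is independent of the vector. Then

$$\mathscr E\Big(w\sum_bD_bz_b\Big)^4=\frac{w^4(3w^2s^4+6\sum_bw_bz_b^4)}{w(w+1)(w+2)(w+3)}\le3\Big(\frac{w^2s^2}{w+1}\Big)^2+C\frac{w^2s^2}{w+1}.$$

Different blocks are independent, so the conditional fourth moment of $\xi_k$ is at most $3v_k^2+CK^2v_k/N$. By (6.7), these moments add up to at most

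$$3K^4\sum_j\{E(\Delta_jM)^2\}^2+o_P(1)\le3K^4\kappa(\mathbf t)+o_P(1).$$

The posterior law does not depend on the grid, and the bounds in Lemma 6.1 hold for all grids. We may therefore let the mesh of $\mathbf t$ tend to zero slowly with $n$. By (6.8), $\sum_kv_k-\sigma_K^2(X_a(0))\to0$ in probability, and the sum of the conditional fourth moments also tends to zero.

Apply the martingale central limit theorem [Hall and Heyde (1980), Corollary 3.1] conditionally on the paths and $a$, passing to subsequences as usual. The posterior law of $\sum_k\xi_k$ then approaches the centred normal law of variance $\sigma_K^2(X_a(0))$, in probability. Letting $K\to\infty$ and using Lemma 6.1 proves (6.2). □

REMARK 6A. Suppose that $\langle M\rangle$ is absolutely continuous, and take a jointly measurable version of $\rho$. Lemma 6.2 and dominated convergence then allow $g$ to be replaced by $\rho\wedge K$ inside the sampling martingale. With Lemma 6.1, this gives

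$$\sqrt n\{\hat\theta_1-\theta_0(X_1(0))\}=\frac1{\sqrt n}\sum_{b=2}^n\int_0^1\rho_u(X_1(0),X_b(u))\,dM_b(u)+o_P(1)$$

and

$$\sigma^2(x)=E\int_0^1\rho_u(x,X(u))^2\,d\langle M\rangle(u).$$

For the diffusions in (P), this is the information bound. Adding $\varepsilon k(u,X)\,d\langle X\rangle$ to $dX$, with $k$ smooth, gives the score $\int k\,dX^c$, where $X^c$ is the martingale part of $X$. By Girsanov's formula, the derivative of $\theta_0(x)$ is

$$E\Big\{\int k\,d\langle M,X\rangle\,\Big|\,X(0)=x\Big\}=E\int\rho_u(x,X)\,k\,d\langle M,X\rangle.$$

This is the covariance of the score with $\int\rho\,dM$. That variable lies in the closed span of the scores, so it is the efficient influence function.

## 7. Further developments

**7A. *Death and censoring.*** Framework (V) allows absorbing barriers. It therefore covers the probability of surviving to time 1, given the initial marker value, when death is a first passage. If follow-up times are fixed in advance, the theorem applies to the individuals followed up to time 1. We have not treated efficient use of the shorter records, or death at a state-dependent rate.

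**7B. *Diffuse prior guesses.*** Framework (P) allows a prior guess to be represented by arbitrarily many simulated paths of small weight. We have not shown that these priors converge as the number of paths grows with the total weight fixed. For a Brownian guess one expects a sticky flow of the kind studied by Le Jan and Raimond (2004).

**7C. *Other limit statements.*** Theorem 6.1 concerns a fixed true process and a sampled initial state. It asserts no uniformity in either. Credible bands, and versions for paths recorded at high but finite frequency, remain to be found. The order of the real line is used in both Theorem 4.2 and Lemma 6.2.

## APPENDIX

The following two lemmas were used in Sections 5 and 6. The general theory needed is in Dellacherie and Meyer (1978, 1982).

**LEMMA A.1.** *For a diffusion and a bounded Borel function $g$, the process $P_{u,t}g(X(u))$, $u\le t$, is a continuous martingale. If $g$ is nondecreasing, so is $P_{u,t}g$.*

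PROOF. The process is predictable, being a Borel function of a continuous adapted process. By the strong Markov property, it agrees at every stopping time with the right-continuous version of $E\{g(X(t))\mid\mathscr F_u\}$. The optional section theorem makes the two indistinguishable, and a predictable right-continuous martingale is continuous.

For the second statement, start independent copies from $x<x'$ at time $u$. Stop the first martingale minus the second at the first meeting or at $t$, whichever comes first. The stopped value is at most zero, and hence so is the initial value. □

The event that $[s,u]$ has an adequate grid with a given sequence of partitions is the projection of a Borel set. Hence $W[s,u]$ and $T[s,u]$ are adapted to the completed filtration, and adequate grids can be chosen by measurable selection.

**LEMMA A.2.** *Suppose that the processes $Z_b(u)=z(u,X_b(u))$ are continuous semimartingales.*

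(i) *We have $W[s,t]Z(t)-Z(s)=\int_s^tW[s,u]\,dZ(u)$.*

(ii) *Let $z(u,\cdot)$ be nondecreasing. Let $\Psi$ be given on ordered $p$-tuples by twice continuously differentiable functions $\Psi_p$, and be unchanged when a repeated entry is deleted. Then $\mathscr E\Psi(Z_b(u):b\in S_u)$ is a continuous semimartingale with differential*

$$\sum_{\mathbf b}p_{\mathbf b}(u)\,d\Psi_p(Z_{b_1},\dots,Z_{b_p}),$$

*where $p_{\mathbf b}(u)$ is the probability, given the paths, that $S_u$ listed by increasing position is $\mathbf b=(b_1,\dots,b_p)$.*

PROOF. We first prove a general statement. Let $p$ be a bounded adapted row vector that is constant on a right neighbourhood of every point. Let $Y$ be a continuous vector semimartingale, and suppose that $pY$ is continuous. Almost surely, on each rational interval where $p$ is constant, $\int p\,dY$ and $pY$ have the same increments. Their difference is thus continuous and constant on a right neighbourhood of every point. Such a function is constant, so $d(pY)=p\,dY$.

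For (i), take a row of $W[s,\cdot]$. Since $\bar D_{\Pi(u)}Z(u)=Z(u)$, (3.2) shows that $W[s,v]Z(u)=W[s,u]Z(u)$ for all $v$ near $u$. This gives the required continuity.

For (ii), the members of $S_u$ have distinct positions at time $u$, so their order persists for a while. With (3.2) for $T$, this shows that $p_{\mathbf b}$ is constant on a right neighbourhood of $u$. For each fixed set $S'$, the function $\Psi(Z_b(u):b\in S')$ is continuous in $u$. As a vector indexed by $S'$, it is left unchanged by $T_{\Pi(u)}$. Continuity now follows as in (i). □
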